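\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for the Fair $k$-median Problem in Planar and Minor-Free Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fair $k$-median problem, the clients belong to $l$ groups, and every cluster must contain each group in a prescribed range of proportions. For unrestricted $k$, the published approximation schemes that meet these constraints exactly take quasi-polynomial time. We give a randomized $(1+\epsilon)$-approximation algorithm with running time $n^{O_h(l/\epsilon)}$ for the shortest-path metric of a given $K_h$-minor-free graph. It opens at most $k$ centers and has no fairness violation. This is a PTAS for every fixed number of groups and every fixed excluded minor, and in particular for planar graphs. The algorithm allows each facility an arbitrary non-negative cost that depends on how many clients of each group it serves, so fairness can be combined with opening costs, non-uniform hard capacities and lower bounds. The main tool is a random balanced cut whose portals form a tree with geometrically increasing scales. The flow of one group across such a cut can be rounded, with its total preserved exactly, to a message of $O_h(\epsilon^{-1}\log n)$ bits.
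\end{abstract}

\section{Introduction}

A clustering that minimizes distances alone may leave a protected group nearly absent from some clusters. Chierichetti et al.~\cite{CKLV} proposed to prevent this by constraining the composition of every cluster. In the model of Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera}, the clients are divided into $l$ groups, and the share of group $i$ in each cluster must lie between $\alpha_i$ and $\beta_i$. The fair $k$-median problem asks for at most $k$ centers and such an assignment of minimum total distance.

Constant-factor approximations are known when a small additive violation is allowed \cite{Bercea,Bera}. With no violation, Wu, Feng and Wang~\cite{WFW} and Dai, Makarychev and Vakilian~\cite{DMV} gave $O(\log k)$-approximations in time $n^{O(l)}$. Bandyapadhyay, Fomin and Simonov~\cite{BFS} gave a Euclidean approximation scheme whose running time is exponential in $k$. For doubling dimension $d$, Wu, Feng and Wang obtained a $(1+\epsilon)$-approximation in time $n^{(\log n/\epsilon)^{O(d)}l}$. Their dynamic program records how many clients of each group pass through each portal of a block. There are polylogarithmically many portals and each count takes $\log n$ bits, so the table has quasi-polynomial size.

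The same obstacle appears in planar and minor-free graphs, which are the usual models of road networks and maps. Cohen-Addad, Le, Pilipczuk and Pilipczuk~\cite{CLPP} embedded these metrics into graphs of polylogarithmic treewidth with expected distortion $1+\epsilon$, and derived a quasi-polynomial scheme for capacitated $k$-median. After an improvement by Chang et al.~\cite{CCC}, Le~\cite{Le} reached treewidth $O_h(\epsilon^{-1}\log n)$. Storing $l$ counts for each vertex of a bag then gives time $n^{O_h(l\log n/\epsilon)}$ for fair $k$-median. A better embedding cannot make this table polynomial, because treewidth $\Omega(\log n)$ is necessary even for planar graphs \cite{CG}. The closest published polynomial-time scheme that we know is that of Cohen-Addad~\cite{CA}, for $k$-median with uniform capacities in the Euclidean plane. It shortens the description of the counts by ordering the portals along the boundary of a square.

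\section{Results and Techniques}

We show that the counts can be compressed to polynomially many possibilities in every minor-free metric. Below, $n$ is the total number of vertices, clients and facilities.

\begin{theorem}\label{thm:fair}
Fix $h\ge3$. Given $\epsilon\in(0,1)$ and a feasible instance of the fair $k$-median problem with $l$ groups on a $K_h$-minor-free graph, a randomized algorithm finds in time $n^{O_h(l/\epsilon)}$ a solution with at most $k$ centers and no fairness violation. With probability at least $1-2^{-n}$, its cost is at most $1+\epsilon$ times the optimum.
\end{theorem}

The bounds $\alpha_i,\beta_i$ and the number $k$ are arbitrary parts of the input. The theorem is a special case of the next one, which concerns the problem in Definition~\ref{def:profile}.

\begin{theorem}\label{thm:main}
Fix $h\ge3$. The same running time and guarantee hold for the profile $k$-median problem with $l$ types on a $K_h$-minor-free graph. In this problem each facility has its own non-negative, possibly infinite, cost for every nonzero vector of client counts.
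\end{theorem}

This covers non-uniform hard capacities, lower bounds and opening costs, alone or together with fairness. It covers overlapping groups if $l$ counts the distinct membership patterns. It also covers the Euclidean plane with given candidate centers: the segments between the input points form a planar graph with $O(n^4)$ vertices, whose lengths can be rounded to rationals.

The proof has three steps. Let $b=\Theta(\epsilon^{-1}\log n)$.

First, we construct a random balanced cut with $O(b)$ portals that lengthens each path by a factor $1+O(1/b)$ in expectation, up to a negligible additive term. This is the trade-off that treewidth $O(\epsilon^{-1}\log n)$ calls for. We need one more property: the portals form a \emph{tree} in which scales grow geometrically towards the root, and each portal is close to its parent at its own scale. This tree replaces the boundary of a square. Its construction takes up Section~\ref{sec:cuts} and does not use the embeddings cited above.

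Second, we round the flow at a portal of scale $r$ to a multiple of about $\lambda/r$, for a suitable $\lambda$, and pass the remainder to the parent. The root absorbs the last remainder, so no client is lost. The rounding costs $O(\lambda)$ per portal, and the rounded values have $O(1)$ bits on average.

Third, a subproblem inherits portals from many earlier cuts. We give older portals larger weights when we balance later cuts. This keeps the total description of every subproblem at $O(b)$ bits per group.

Several ingredients adapt known ideas. Hubs are selected as in Mettu and Plaxton~\cite{MP}, and the graph is chopped as in Klein, Plotkin and Rao~\cite{KPR}. Bounding a flow by the crossings of random paths follows Biswal, Lee and Rao~\cite{BLR}, Lee~\cite{Lee}, and Korhonen and Lokshtanov~\cite{KL}. The random cut comes from a deterministic one by multiplicative weights \cite{AHK}.

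\section{Preliminaries}

Throughout, $h\ge3$ is fixed and $O(\cdot)$ hides factors that depend only on $h$. The graph $G=(V,E)$ is simple, connected and $K_h$-minor-free. It has non-negative rational edge lengths and shortest-path metric $\dist$. We write $B(X,r)$ for the set of vertices within distance $r$ of $X$, and $\partial X$ for the set of edges with exactly one end in $X$. Diameters are measured in $G$. A vertex set is connected if it induces a connected subgraph.

\begin{definition}[the profile $k$-median problem]\label{def:profile}
Clients $\mathcal C$ and facilities $\mathcal F$ are located at vertices of $G$, and each client has one of $l$ types. Under an assignment $\mu:\mathcal C\to\mathcal F$, the \emph{profile} $x_f\in\Z_{\ge0}^l$ counts the clients of each type assigned to $f$. Each facility has a function $g_f:\Z_{\ge0}^l\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $g_f(0)=0$. The goal is to find an assignment with at most $k$ nonzero profiles that minimizes
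\[
\sum_{c\in\mathcal C}\dist(c,\mu(c))+\sum_{f\in\mathcal F}g_f(x_f).
\]
The \emph{fair $k$-median problem} is the case in which $g_f(x)=0$ if $\alpha_i|x|_1\le x_i\le\beta_i|x|_1$ for all $i$, and $g_f(x)=\infty$ otherwise.
\end{definition}

Running times omit a factor polynomial in the bit length of the numbers involved. We assume that $g_f$ can be evaluated in time $n^{O(l)}$.

\begin{definition}[transport cost]
A \emph{terminal} is an object located at a vertex; several terminals may share a vertex. For a set $P$ of terminals, a function $z:P\to\Z^l$ is \emph{balanced} if $\sum_{y\in P}z(y)=0$. Its \emph{transport cost} $\|z\|$ is the minimum cost of moving the positive part of $z$ to the negative part, summed over the $l$ types. We put $|z|=\sum_y|z(y)|_1$.
\end{definition}

The transport cost satisfies the triangle inequality and depends only on the total value at each vertex. By integrality of min-cost flow, it is attained by $|z|/2$ unit \emph{shipments}, each from a positive to a negative terminal of one type.

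We use one structural result from the literature.

\begin{lemma}[\cite{KPR,KLMN}; see also \cite{Filtser}]\label{lem:cover}
There are positive integers $D,s$, depending only on $h$, with the following property. For every $r>0$ one can compute in polynomial time a partition of $V$ into parts of diameter at most $Dr$, divided into $s$ classes, such that distinct parts of one class are more than $2r$ apart. In particular, a ball of radius $r$ meets at most $s$ parts.
\end{lemma}

The cited papers give $s$ partitions into sets of diameter at most $Dr$ such that every ball of radius $2r$ lies in a set of one of them. Assigning each vertex to the first set that contains its ball gives the form above.

\section{Portal Cuts in Minor-Free Graphs}\label{sec:cuts}

In this section $G$ has $N\ge2$ vertices and unit edge lengths, and $b\ge\log_2N$ is an integer. We are given a probability distribution $\omega$ on $V$, called \emph{weight}, with $\omega(v)\le1/2$ for all $v$. Put
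\[
D_1=2s(2D+3)+1,\qquad \Gamma=100sDD_1,\qquad t_j=\Gamma^j .
\]

\begin{definition}[portal cut]
A \emph{portal tree} is a rooted tree $T$ whose nodes $\nu$, called portals, have a location $p_\nu\in V$ and a scale $r_\nu\in\{t_0,t_1,\dots\}$ with $r_\nu\le\Gamma N$. If $\nu'$ is the parent of $\nu$, then $r_{\nu'}=\Gamma r_\nu$ and $\dist(p_\nu,p_{\nu'})\le\Gamma^2r_\nu$.

A \emph{portal cut} consists of a portal tree, a set $E_0$ of edges such that every component of $G-E_0$ has weight at most $1/2$, and for each $e\in E_0$ a portal $\nu(e)$ within distance $\Gamma^2r_{\nu(e)}$ of both ends of $e$. We set $\price(e)=r_{\nu(e)}$ if $e\in E_0$ and $r_{\nu(e)}>\Gamma^2$, and $\price(e)=0$ otherwise.
\end{definition}

\begin{theorem}\label{thm:cut}
In time polynomial in $N$ and $b$, one can compute a distribution over portal cuts with $O(b)$ portals such that $\E[\price(e)]=O(1/b)$ for every edge $e$.
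\end{theorem}

Most of the work goes into the following deterministic version.

\begin{lemma}\label{lem:det}
Given edge masses $m(e)\ge0$ with total $b^2$, one can compute in polynomial time a portal cut with $O(b)$ portals and $\sum_em(e)\price(e)=O(b)$.
\end{lemma}

\subsection{Hierarchical Decomposition}

\paragraph{Hubs.}
Let $\bar m(v)=2\omega(v)+\sum_{e\ni v}m(e)$, so that $\bar m(V)=2b^2+2$. A vertex set is \emph{light} if its $\bar m$-value is at most $1$. A light set has weight at most $1/2$.

Let $r(v)$ be the least radius for which $B(v,r(v))$ is not light. Scan the vertices by non-decreasing $r(v)$, and make $v$ a \emph{hub} if this ball is disjoint from the balls of the earlier hubs. The set $Z$ of hubs satisfies $|Z|\le2b^2+2$ and $\dist(v,Z)\le2r(v)$. Hence
\begin{equation}\label{eq:light}
B(v,\rho)\text{ is light whenever }\rho<\dist(v,Z)/2 .
\end{equation}
The \emph{rank} of $v$ is the least $j\ge0$ with $\dist(v,Z)<t_j$.

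\paragraph{Tiles.}
For each $j\ge2$, apply Lemma~\ref{lem:cover} with $r=t_{j-2}$ and restrict the partition to the vertices of rank $j$. Each resulting nonempty set $U$ is said to have rank $j$, and we put $U^+=B(U,t_{j-2})$. A vertex of $U^+$ has rank $j-1$, $j$ or $j+1$. So every vertex lies in at most $3s$ sets $U^+$ over all ranks.

The edge sets $\partial B(U,\rho)$ for $\rho=0,\dots,t_{j-2}-1$ are disjoint, and their ends lie in $U^+$. Let $E_U$ be the one of least mass. Then
\begin{equation}\label{eq:EU}
t_{j-2}\,m(E_U)\le\bar m(U^+).
\end{equation}
Delete all sets $E_U$ and all edges at vertices of rank at most $1$. The remaining components are the \emph{tiles}. The rank of a tile is the least rank of its vertices. A tile $K$ of rank $j$ has \emph{capacity} $c(K)=t_j\,m(\partial K)$ if $j\ge3$, and $c(K)=0$ otherwise.

\begin{lemma}\label{lem:tiles}
A tile of rank $j$ has weight at most $1/2$ and diameter at most $t_j$, and its neighbors lie in tiles of rank at most $j+1$. Every tile has capacity $O(1)$, and the capacities of the tiles sum to $O(b^2)$.
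\end{lemma}

\begin{proof}
Tiles of rank at most $1$ are single vertices. Let $K$ have rank $j\ge2$, let $v\in K$ have rank $j$, and put $\Delta=\dist(v,Z)\in[t_{j-1},t_j)$. The tile lies in $U^+$ for the set $U$ containing $v$. Its diameter is therefore at most $(D+2)t_{j-2}\le\Delta/100$, and it is light by \eqref{eq:light}. For a tile of any rank $j$, each neighbor is within distance $2t_j<t_{j+1}$ of $Z$. This proves the first sentence.

Now let $j\ge3$. Both ends of an edge of $\partial K$ have rank at least $2$, so the edge belongs to some $E_U$ with $U^+\cap K\ne\emptyset$. Let $i$ be the rank of such a set $U$. The set $U^+$ has diameter at most $t_{i-1}/100$, so each $u\in U$ satisfies $\dist(u,v)\le(\Delta+t_{i-1})/100$. Since $t_{i-1}\le\dist(u,Z)<t_i$, we get $t_{i-1}\le2\Delta$ and $\Delta<2t_i$. Thus $U^+$ lies in the light ball $B(v,3\Delta/100)$, and $i\ge j-1$. The latter gives $t_j\le\Gamma^3t_{i-2}$.

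By \eqref{eq:EU}, $c(K)\le\Gamma^3\sum\bar m(U^+)\le3s\Gamma^3$, where the sum is over the sets $U^+$ meeting $K$. Each edge of $E_U$ lies on the boundary of at most two tiles. Hence the total capacity is at most $2\Gamma^3\sum_U\bar m(U^+)\le6s\Gamma^3\bar m(V)=O(b^2)$.
\end{proof}

\paragraph{Blocks.}
Let $J$ be least with $t_J\ge N$, so that $1\le J\le b$. Let $W_j$ be the union of the tiles of rank at most $j$. We partition each $W_j$ into \emph{blocks of level $j$}. The children of such a block are the blocks of level $j-1$ and the tiles of rank $j$ that it contains. Blocks and tiles are the \emph{nodes} of the resulting tree, and every block has capacity $1$.

A block is \emph{lone} if it is the only block among the children of its parent. A proper descendant $K$ of a block $C$ is \emph{exposed in $C$} if $K$ has a neighbor outside $C$.

\begin{lemma}\label{lem:blocks}
The blocks can be computed in polynomial time so that the following hold.
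\begin{enumerate}
\item Blocks of level $j$ are connected and have diameter at most $t_{j+1}$. The only block of level $J$ is $V$.
\item There are $O(b^2)$ blocks that are not lone.
\item $\sum_C\sum_{K\text{ exposed in }C}c(K)=O(b^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The blocks of level $0$ are the single hubs, and the block of level $J$ is $V$. For $0<j<J$ we build level $j$ in three steps. Blocks of level $j-1$ are called old.

\emph{Step 1: attach the new tiles.} Start with one \emph{cell} for each old block. For each tile $K$ of rank $j$, fix a vertex $v_K\in K$ of rank $j$ and a shortest path from $v_K$ to $Z$. This path has length less than $t_j$ and lies in $W_j$. Apply Lemma~\ref{lem:cover} with $r=2t_j$ and process the classes in order. For each part $U$ of the current class and each unattached $K$ with $v_K\in U$, follow the path to the first vertex that is already in a cell. Add all tiles met before that vertex to this cell. Cells remain connected.

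Tiles added for $U$ lie within $2t_j$ of $U$, and the paths for $U$ stay within $t_j$ of $U$. These paths therefore meet no tile added for another part of the same class. By induction, every tile added for $U$ joins a cell that, before the current class, already had a vertex within $t_j$ of $U$. So each class extends a cell by distance at most $(2D+3)t_j$. The final cells partition $W_j$ and have diameter at most $D_1t_j$.

\emph{Step 2: group the cells.} Let $R=12sD_1t_j$. Apply Lemma~\ref{lem:cover} with $r=2R$ and order the parts. Choose a representative $a$ in each cell. For $\rho\in\{0,\dots,R-1\}$, label the cell with the first part $U$ such that $\dist(a,U)\le\rho$. Merge adjacent cells with equal labels. The resulting connected sets have diameter at most $50sDD_1t_j$.

Representatives of adjacent cells are within distance $3D_1t_j$. So a cell has a neighboring cell with another label only if, for some part $U$,
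\[
\dist(a,U)-3D_1t_j\le\rho<\dist(a,U)+3D_1t_j .
\]
Such a part meets $B(a,2R)$, and there are at most $s$ of them. This event therefore occurs for at most $6sD_1t_j=R/2$ values of $\rho$.

Let $\Psi_j$ be the part of the sum in item 3 that comes from blocks $C$ of level $j$. Consider the nodes counted in $\Psi_{j-1}$. By averaging, we can choose $\rho$ so that those whose cell has a differently labeled neighbor have total capacity at most $\Psi_{j-1}/2$.

\emph{Step 3: merge single cells.} Among the sets from Step 2 that consist of one cell, merge the pairs of a maximal matching of adjacent sets. Every remaining single cell that has a neighbor in $W_j$ is now adjacent to a set with at least two cells. Merge each of them into one such set, simultaneously. The results are the blocks of level $j$. Their diameter is at most $54sDD_1t_j\le t_{j+1}$, which proves item 1.

Every block of positive level contains a block of the previous level. So the blocks form a tree with $|Z|$ leaves, and at most $2|Z|$ of them have a sibling block. This proves item 2.

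By Lemma~\ref{lem:tiles}, all neighbors of $W_{j-1}$ lie in $W_j$. After Step 3, a block with only one cell has no neighbor in $W_j$. Hence a lone block is never exposed in its parent. A node exposed in a block of level $j$ is thus a tile of rank $j$, an old block that is not lone, or a node counted in $\Psi_{j-1}$ whose cell has a differently labeled neighbor. Therefore
\[
\Psi_j\le\tfrac12\Psi_{j-1}+c(\text{tiles of rank }j)+\#\{\text{blocks of level }j-1\text{ that are not lone}\}.
\]
Also $\Psi_0=\Psi_J=0$. Summing over $j$ proves item 3.
\end{proof}

\subsection{Finding a Balanced Cut}

We will select an ancestor-closed set of nodes of total capacity $O(b)$. Its blocks will be the portals.

A \emph{$u$--$v$ chain} is a sequence of pairwise disjoint nodes in which the first contains $u$, the last contains $v$, and consecutive nodes are joined by an edge. Given lengths $x_K\ge0$ on the nodes, let $d_x(u,v)$ be the least total length of a $u$--$v$ chain.

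The value $d_x(u,v)$ does not change if we allow nodes to intersect, asking only that consecutive nodes intersect or be adjacent. Indeed, of two intersecting nodes one contains the other, and we may delete the smaller one together with all nodes between them. So $d_x$ is symmetric, satisfies the triangle inequality, and can be computed by shortest paths.

Put $\eta=1/(50h^2)$. For a constant $\kappa\ge1$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\sum_Kc(K)x_K+\kappa b\sum_{u,v\in V}\omega(u)\omega(v)y_{uv}\\
\text{subject to}\quad&\sum_{K\in\pi}x_K+y_{uv}\ge1\quad\text{for all $u,v$ and all $u$--$v$ chains }\pi,\qquad x,y\ge0 .
\end{aligned}
\end{equation}
It can be solved in polynomial time, with shortest paths as the separation oracle.

\begin{lemma}\label{lem:lp}
If $\kappa$ is large enough in terms of $h$, the optimum of \eqref{eq:lp} is less than $\eta\kappa b$.
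\end{lemma}

\begin{proof}
Suppose not. By duality there are values $f_\pi\ge0$ on chains with total at least $\eta\kappa b$, such that the chains using a node $K$ have total at most $c(K)$, and the $u$--$v$ chains have total at most $\kappa b\,\omega(u)\omega(v)$.

Define a random chain as follows. Draw $u,v$ independently from $\omega$. Choose the $u$--$v$ chain $\pi$ with probability $f_\pi/(\kappa b\,\omega(u)\omega(v))$, and fail with the remaining probability. The experiment succeeds with probability at least $\eta$. It uses the node $K$ with probability $p_K\le c(K)/(\kappa b)=O(1/(\kappa b))$.

Let $p'_C$ be the probability that the chain uses a proper descendant of the block $C$, and let $K$ be the first such node on the chain. If $K$ starts the chain, then $u\in C$. Otherwise the preceding node is disjoint from $K$, so it is neither $C$ nor an ancestor of $C$. It is not a proper descendant of $C$ either. Hence it is disjoint from $C$, and $K$ is exposed in $C$. By Lemma~\ref{lem:blocks},
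\[
\sum_Cp'_C\le\sum_C\omega(C)+\sum_C\sum_{K\text{ exposed in }C}p_K\le(J+1)+O(b)=O(b).
\]
The values $p_K$ of the tiles and of the blocks that are not lone also sum to $O(b)$. A lone block $K$ with parent $C$ has $p_K\le p'_C$, and $C$ has at most one lone child. Thus $\sum_Kp_K=O(b)$. Two independent random chains share a vertex with probability at most
\begin{equation}\label{eq:collide}
\sum_Kp_K^2+2\sum_Cp_Cp'_C=O(1/\kappa),
\end{equation}
where the hidden constant does not depend on $\kappa$.

Let $H$ be $K_{h,h}$ with each edge replaced by a path of three edges. It is a subgraph of $K_{q,q}$ for $q=h+h^2$. Draw $u_1,\dots,u_q,v_1,\dots,v_q$ independently from $\omega$. For each pair $(u_i,v_j)$, choose a chain by the rule above with fresh randomness. If $\chi(u,v)$ is the success probability for given ends, Jensen's inequality applied twice gives
\[
\Pr[\text{all succeed}]=\E_{u_1,\dots,u_q}\Big(\E_v\prod_i\chi(u_i,v)\Big)^q\ge\Big(\E_v\big(\E_u\chi(u,v)\big)^q\Big)^q\ge\eta^{q^2}.
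\]
Chains for vertex-disjoint edges of $K_{q,q}$ are independent. Choose $\kappa$ so that \eqref{eq:collide} is less than $\eta^{q^2}/q^4$. Then in some outcome all pairs succeed, and vertex-disjoint edges receive chains that share no vertex.

For each original vertex $a$ of $K_{h,h}$, let $X_a$ be the union of the chains for the edges of $H$ at $a$. These sets are connected and pairwise disjoint. The chain for the middle edge between $a$ and $a'$ is connected and meets $X_a$ and $X_{a'}$. It avoids all other sets $X_{a''}$ and all other middle chains. So $G$ has a $K_{h,h}$ minor, and hence a $K_h$ minor, a contradiction.
\end{proof}

Fix such a $\kappa$ and an optimal solution $(x,y)$. Then $\sum_Kc(K)x_K=O(b)$. Since $y_{uv}\ge1-d_x(u,v)$, we have $\Pr_{u,v\sim\omega}[d_x(u,v)\le1/2]\le2\eta$. It follows that
\begin{equation}\label{eq:spread}
\omega(\{u:d_x(u,a)\le1/4\})\le\sqrt{2\eta}=\frac1{5h}\qquad\text{for every }a\in V .
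\end{equation}

\begin{lemma}\label{lem:chop}
One can compute in polynomial time an ancestor-closed set $S$ of nodes with $c(S)=O(b)$, and a set $E_0$ of edges. Each edge of $E_0$ lies in $\partial K$ for some tile $K\in S$, and every component of $G-E_0$ has weight at most $1/2$.
\end{lemma}

\begin{proof}
Let $\delta=1/(200h)$, and call a node \emph{short} if $x_K\le\delta$. Initially $S$ consists of the nodes that are not short and have no short ancestor, and $E_0$ is the union of $\partial K$ over the tiles $K\in S$. This set $S$ has capacity at most $\sum_Kc(K)x_K/\delta$. We keep $S$ ancestor-closed, and we only add edges to $E_0$ that lie on the boundary of a tile in $S$.

\emph{The rounds.} In round $i=1,2,\dots$, stop if all components of $G-E_0$ have weight at most $1/2$. Otherwise let $G_i$ be the unique heavier component. It is a union of tiles, and each of its vertices lies in a short node.

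Define the \emph{cost} of a walk as follows. Split its vertex sequence into consecutive segments, each contained in a short node, and add the lengths of these nodes; take the minimum over all such choices. Costs are subadditive, and a $u$--$v$ walk has cost at least $d_x(u,v)$. Pick $a_i\in G_i$, and let $\phi_i(v)$ be the least cost of a walk in $G_i$ from $a_i$ to $v$. Then $\phi_i(a_i)\le\delta$, and $\phi_i$ changes by at most $\delta$ along an edge. It is constant on tiles, because the last segment can be extended inside its tile at no cost.

Divide the real line into half-open windows of length $\delta$ with a uniformly random offset. Add to $E_0$ each edge of $G_i$ whose ends have $\phi_i$-values in different windows. Add to $S$ the tile at the end with the larger value, with all its ancestors.

Suppose a short node $C\notin S$ meets $G_i$. Before this round it contains no edge of $E_0$, since otherwise it would contain a tile of $S$. So $C$ lies in $G_i$. Let $\psi$ be the least value of $\phi_i$ on $C$ and its neighbors in $G_i$. Then $\phi_i\le\psi+x_C$ on $C$, and $C$ is added only if a window boundary falls in $(\psi,\psi+x_C]$. This has probability at most $x_C/\delta$. The same bound is trivial for nodes that are not short. There are polynomially many distinct outcomes, so we can choose an offset that adds capacity at most $\sum_Kc(K)x_K/\delta=O(b)$.

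It remains to show that $G_{h+1}$ does not exist. Suppose it does. For each $i\le h$, the graph $G_{i+1}$ is a component of the part of $G_i$ in one window $[\theta_i,\theta_i+\delta)$.

\emph{Descents.} Let $v\in G_i$ and $\delta<\theta\le\phi_i(v)$. Follow an optimal $a_i$--$v$ walk backwards from $v$ to the first vertex $w$ with $\phi_i(w)<\theta$. We call this the \emph{descent} from $v$ to $\theta$. We have $\phi_i(w)\ge\theta-\delta$, and all other vertices of the descent have values in $[\theta,\phi_i(v)]$. Let $w'$ be the vertex before $w$ on the descent. The segments of the optimal walk from $a_i$ up to the one containing $w'$ cost at least $\theta$. Hence the descent costs at most $\phi_i(v)-\theta+2\delta$.

\emph{A forbidden minor.} By \eqref{eq:spread}, any $2h$ balls of $d_x$-radius $1/4$ have total weight at most $2/5$. So we can greedily choose $y_1,\dots,y_h\in G_{h+1}$ at $d_x$-distance more than $1/4$ from each other and from every $a_i$.

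Fix $j$ and put $y_j^{h+1}=y_j$. For $i=h,\dots,1$, start at $y_j^{i+1}\in G_{i+1}$ and make three successive descents in $G_i$, to $\theta_i$, to $\theta_i-5\delta$ and to $\theta_i-10\delta$. Let $y_j^i$ be the end of the second one. The three descents cost at most $3\delta$, $7\delta$ and $7\delta$. So every vertex visited is within $d_x$-distance $17h\delta<0.09$ of $y_j$. In particular $\phi_i(y_j^{i+1})>0.16\ge32\delta$, so $\theta_i>31\delta$ and the descents are well defined.

Let $X_i=\{v\in G_i:\phi_i(v)<\theta_i-10\delta\}$. This set is connected, because optimal walks from $a_i$ stay inside it. It is disjoint from $G_{i+1}$, so the sets $X_i$ are pairwise disjoint. Let $Y_j$ be the union of all descents for $j$, omitting the last vertex of each third descent. The sets $Y_j$ are connected and pairwise disjoint, and each is adjacent to every $X_i$.

We check that $Y_j$ avoids every $X_{i'}$. Its part built in $G_i$ avoids $X_i$ by construction, and avoids $X_{i'}$ for $i'<i$ because $G_i\subseteq G_{i'+1}$. Let $i'>i$, so that $X_{i'}\subseteq G_{i+1}$. The only vertices of this part that lie in $G_{i+1}$ are those of the first descent before its last vertex. They form a walk in $G_{i+1}$ of cost at most $3\delta$ starting at $y_j^{i+1}$. Since $\phi_{i+1}(y_j^{i+1})\in[\theta_{i+1}-6\delta,\theta_{i+1}-5\delta)$, their $\phi_{i+1}$-values lie in $[\theta_{i+1}-9\delta,\theta_{i+1}-2\delta)$. So they avoid both $X_{i+1}$ and $G_{i+2}$, and hence $X_{i'}$.

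The sets $X_i$ and $Y_j$ form a $K_{h,h}$ minor, a contradiction. At most $h$ rounds add to $S$, and $c(S)=O(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Take $S$ and $E_0$ from Lemma~\ref{lem:chop}. The portals are the root and the blocks in $S$, so there are $O(b)$ of them. A block of level $j$ gets scale $t_j$ and is located at any of its vertices. By Lemma~\ref{lem:blocks} this is a portal tree.

For $e\in E_0$, choose a tile $K\in S$ with $e\in\partial K$, and let $\nu(e)$ be the parent of $K$. If $K$ has rank $j$, this portal has scale $t_j$ and is within $t_{j+1}+1\le\Gamma^2t_j$ of both ends of $e$. The edges assigned through $K$ contribute at most $c(K)$ to $\sum_em(e)\price(e)$. So this sum is at most $c(S)=O(b)$.
\end{proof}

\subsection{Random Portal Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Prices lie in $[0,\Gamma N]$. Give every edge the multiplier $1$ and repeat the following $I=\lceil b\Gamma N\ln(2|E|)\rceil$ times. Apply Lemma~\ref{lem:det} with masses proportional to the multipliers, and then multiply the multiplier of each edge $e$ by $1+\price(e)/(\Gamma N)$.

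In each iteration, the average price under the multipliers is at most $C_0/b$ for a constant $C_0$. So the final multipliers sum to at most $|E|\exp(IC_0/(b\Gamma N))$. If the prices of $e$ sum to $\Pi_e$, its final multiplier is at least $2^{\Pi_e/(\Gamma N)}$. Comparing the two bounds gives $\Pi_e/I\le(C_0+1)/(b\ln2)$. Output the uniform distribution over the $I$ cuts.
\end{proof}

\section{A PTAS for the Fair $k$-median Problem in Minor-Free Metrics}

We work with the profile problem. Until Section~\ref{sec:analysis}, $G$ has $N$ vertices and unit edge lengths, there are at most $n$ clients and facilities in total, and $b\ge\log_2(nN)$ is an integer.

\subsection{Split-tree Decomposition}

For a portal tree $T$, let $\Lambda_0(T)$ be the set of vectors $\tau\in\{-n,\dots,n\}^T$ with the following property. For some power of two $\lambda\in[1,2\Gamma nN]$, every non-root entry $\tau_\nu$ is a multiple of $q_\nu=\lceil\lambda/r_\nu\rceil$, and
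\begin{equation}\label{eq:message}
\sum_{\nu\ne\text{root}}|\tau_\nu|/q_\nu\le b+\Gamma|T| .
\end{equation}
A \emph{message} is an element of $\Lambda(T)=\Lambda_0(T)^l$. It gives a vector in $\Z^l$ to every portal.

\begin{lemma}\label{lem:split}
There is a constant $C_1$, depending only on $h$, with the following property. Let $P$ be a set of terminals with non-negative weights of total $W$ and maximum $w_{\max}$. In polynomial time one can sample a portal tree $T$ with $O(b)$ portals and a partition $P=P_1\cup P_2$ into sets of weight at most $2W/3+w_{\max}$.

For every balanced $z:P\to\Z^l$ with $|z|\le2n$, and every outcome, there is a message $\tau\in\Lambda(T)$ such that $z_1=(z|_{P_1},-\tau)$ and $z_2=(z|_{P_2},\tau)$ are balanced, $|z_1|,|z_2|\le|z|$, and
\[
\E\big[\|z_1\|+\|z_2\|\big]\le(1+C_1/b)\|z\|+C_1|z| .
\]
\end{lemma}

\begin{proof}
Suppose first that some vertex $v$ carries weight more than $W/2$. Let $P_1$ be a minimal set of terminals at $v$ with weight at least $W/3$. Let $T$ be a single portal at $v$, and let $\tau$ be the sum of $z$ over $P_1$. Then $\|z_1\|=0$ and $\|z_2\|=\|z\|$. Since $-\tau$ is the sum of $z$ over $P_2$, we also have $|z_1|,|z_2|\le|z|$. If $W=0$, do the same with $P_1=\emptyset$ and any $v$.

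Otherwise apply Theorem~\ref{thm:cut} to the normalized weights and sample a portal cut. Its components have weight at most $W/2$, so they can be grouped into two sides of weight at most $2W/3$. This defines $P_1$ and $P_2$.

We treat each type separately and add the resulting bounds, so assume $l=1$. Fix optimal shipments for $z$ and a shortest path for each, independently of the sample. The path of a shipment between $P_1$ and $P_2$ contains an edge $e\in E_0$. Assign the shipment to $\nu(e)$ for the first such edge. Let $A$ be the sum, over these crossing shipments, of the scales of their portals. Each such scale is at most $\Gamma^2+\price(e)$, so
\begin{equation}\label{eq:A}
\E[A]\le\Gamma^2|z|+O(1/b)\,\|z\| .
\end{equation}
Let $w_\nu$ be the net number of shipments from $P_1$ to $P_2$ assigned to $\nu$. Routing each crossing shipment through its portal gives
\begin{equation}\label{eq:detour}
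\|(z|_{P_1},-w)\|+\|(z|_{P_2},w)\|\le\|z\|+2\Gamma^2A .
\end{equation}

Let $\lambda$ be the least power of two that is at least $\max\{1,A/b\}$. Since $A\le\Gamma nN$, this is an allowed value. Process $T$ from the leaves upwards. At $\nu$, let
\[
u_\nu=w_\nu+\sum_{\nu'\text{ child of }\nu}\xi_{\nu'} .
\]
If $\nu$ is not the root, let $\tau_\nu$ be $u_\nu$ rounded towards zero to a multiple of $q_\nu$. At the root, let $\tau_\nu=u_\nu$. In both cases put $\xi_\nu=u_\nu-\tau_\nu$, so that $|\xi_\nu|\le q_\nu-1\le\lambda/r_\nu$.

The entries of $\tau$ and $w$ have the same sum, so $z_1$ and $z_2$ are balanced. Since $|\tau_\nu|+|\xi_\nu|=|u_\nu|$, summing over $T$ gives $|\tau|\le|w|$. Each crossing shipment has one end on each side. Therefore $|\tau|$ is at most both $|z|_{P_1}|$ and $|z|_{P_2}|$, which gives $|\tau|\le n$ and $|z_1|,|z_2|\le|z|$. Moreover,
\[
\sum_{\nu\ne\text{root}}\frac{|\tau_\nu|}{q_\nu}\le\sum_\nu\frac{r_\nu|u_\nu|}{\lambda}\le\frac A\lambda+\sum_{\nu'}\frac{\Gamma r_{\nu'}|\xi_{\nu'}|}{\lambda}\le b+\Gamma|T| .
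\]
So $\tau\in\Lambda_0(T)$.

Sending $\xi_\nu$ from each portal to its parent shows that $\|w-\tau\|\le\Gamma^2\lambda|T|$. If $\lambda=1$, then $w=\tau$. Otherwise $\lambda<2A/b$. In both cases $\|w-\tau\|=O(A)$. By the triangle inequality and \eqref{eq:detour}, $\|z_1\|+\|z_2\|\le\|z\|+O(A)$. Now apply \eqref{eq:A}.
\end{proof}

The \emph{split-tree} is a complete binary tree of depth $L=2\lceil\log_{3/2}n\rceil$. Each of its nodes is a set of terminals, called a \emph{piece}. The root piece consists of the clients and facilities, which we call \emph{sites}. A piece $P$ at depth less than $L$ is split by Lemma~\ref{lem:split} with fresh randomness, giving $P_1$, $P_2$ and a portal tree $T_P$. Its children consist of $P_1$ and $P_2$, each with its own copy of the portals of $T_P$.

A portal has \emph{age} $0$ in the piece where it first appears, and its age increases by one at each further level. Its \emph{load} is $b$ if it is the root of its portal tree, and $\min\{b,1.1^a\}$ if it is another portal of age $a$. At even depths we apply Lemma~\ref{lem:split} with weight $1$ on sites and $0$ on portals. At odd depths we use weight $0$ on sites and the loads on portals.

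\begin{lemma}\label{lem:load}
Every leaf piece has at most four sites. The portals of every piece have total load $O(b)$.
\end{lemma}

\begin{proof}
Two levels reduce $n'$ sites to at most $2n'/3+1$. So a leaf has at most $(2/3)^{L/2}n+3\le4$ sites.

At each level, the old loads grow by a factor of at most $1.1$, and new portals add load $O(b)$. At an odd depth, a total load $W$ is first reduced to at most $2W/3+b$. Two levels therefore turn $W$ into at most $1.21\cdot\frac23W+O(b)\le0.81W+O(b)$. The initial load is zero, so the load stays $O(b)$.
\end{proof}

\subsection{Algorithm for the Fair $k$-median Problem in Minor-Free Metrics}

\subsubsection{Dynamic Programming State}

A \emph{state} $\sigma$ of a piece $P$ gives a vector in $\Z^l$ to each portal of $P$. We require that, for each ancestor $P'$, the values on the portals that come from $T_{P'}$ are the restriction of a message in $\Lambda(T_{P'})$. The set $\Lambda(T_{P'})$ is closed under negation.

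The table has an entry $DP[P,k',\sigma]$ for each piece $P$, each $0\le k'\le k$ and each state $\sigma$. We may assume $k\le n$.

\begin{lemma}\label{lem:count}
Every portal tree in the split-tree has $2^{O(lb)}$ messages, and every piece has $2^{O(lb)}$ states. Both sets can be listed in time $2^{O(lb)}$.
\end{lemma}

\begin{proof}
It suffices to count for one type. For $0<\zeta\le1$, the number of vectors $y\in\Z^d$ with $|y|_1\le Q$ is at most
\begin{equation}\label{eq:lattice}
e^{\zeta Q}\sum_{y\in\Z^d}e^{-\zeta|y|_1}\le e^{\zeta Q}(1+2/\zeta)^d .
\end{equation}
In \eqref{eq:message} we have $Q=O(b)$. There are $O(b)$ choices for $\lambda$ and $2n+1\le2^{O(b)}$ values for the root. Taking $\zeta=1$ gives $|\Lambda_0(T)|=2^{O(b)}$.

Now fix a piece. By Lemma~\ref{lem:load}, it has $O(1)$ portals of load $b$, which contribute $n^{O(1)}=2^{O(b)}$ possibilities. Every other portal has an age $a$ with $1.1^a<b$. There are $O(b\,1.1^{-a})$ such portals of age $a$, and they all come from one portal tree. Take $\zeta=1.1^{-a}$ in \eqref{eq:lattice}. The logarithm of the number of possibilities for these portals, including the choice of $\lambda$, is
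\[
O\big(\log(2b)+b(1+a)1.1^{-a}\big).
\]
Only $O(\log(2b))$ ages occur, so the sum over $a$ is $O(b)$.

To list the states, list the messages of each ancestor, restrict them, remove duplicates, and take the product.
\end{proof}

\subsubsection{Computing Table Entries}

Given profiles $x_f$ for the facilities of $P$ and a state $\sigma$, define $z:P\to\Z^l$ as follows. A client of type $i$ gets the $i$-th unit vector, a facility $f$ gets $-x_f$, and the portals get $\sigma$. The \emph{value} of these profiles is $\|z\|+\sum_{f\in P}g_f(x_f)$ if $z$ is balanced, and $\infty$ otherwise.

For a leaf piece, $DP[P,k',\sigma]$ is the least value over all choices with at most $k'$ nonzero profiles. There are at most $(n+1)^{4l}$ choices, and each is evaluated by min-cost flow.

For a piece $P$ with children $P'_1\supseteq P_1$ and $P'_2\supseteq P_2$, let $\sigma_1,\sigma_2$ be the restrictions of $\sigma$ to the portals in $P_1$ and $P_2$. We set
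\[
DP[P,k',\sigma]=\min_{\substack{\tau\in\Lambda(T_P)\\k_1+k_2=k'}}\Big(DP[P'_1,k_1,(\sigma_1,-\tau)]+DP[P'_2,k_2,(\sigma_2,\tau)]\Big).
\]
Both arguments on the right are states of the children.

\begin{lemma}\label{lem:sound}
Every finite entry $DP[P,k',\sigma]$ yields profiles for the facilities of $P$, at most $k'$ of them nonzero, whose value is at most the entry.
\end{lemma}

\begin{proof}
This is clear for leaves. For another piece, combine the profiles from the two minimizing entries. The values $-\tau$ and $\tau$ cancel at every location. So the function $z$ of $P$ is balanced, and by the triangle inequality its transport cost is at most the sum of those of the children.
\end{proof}

\subsubsection{Assigning Clients to Facilities}

The root piece has no portals. Let $DP^*$ be its entry with $k'=k$. If $DP^*$ is finite, Lemma~\ref{lem:sound} gives profiles whose sum is the vector of group sizes. For each type, we compute an integral min-cost flow that sends the clients to the facilities with exactly these counts. The resulting assignment has at most $k$ nonzero profiles and cost at most $DP^*$. Only the flows between pieces were rounded, never the profiles, so every constraint expressed by the functions $g_f$ holds exactly.

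\subsubsection{Analysis and Running Time}\label{sec:analysis}

\begin{lemma}\label{lem:complete}
If the instance on the unit-length graph has finite optimum $\OPT'$, then $DP^*$ is always finite, and
\[
\E[DP^*]\le(1+C_1/b)^L\big(\OPT'+2C_1n2^L\big).
\]
\end{lemma}

\begin{proof}
Fix the profiles of an optimal solution. At the root they define a balanced function $z$ with $|z|\le2n$. Going down the split-tree, use Lemma~\ref{lem:split} to choose a message at each piece. This defines a state and a balanced function $z_P$ with $|z_P|\le2n$ for every piece $P$. The function $z_P$ depends only on the splits above $P$.

Let $\Phi_i$ be the sum of $\|z_P\|$ over the $2^i$ pieces at depth $i$. Then
\[
\E[\Phi_{i+1}]\le(1+C_1/b)\,\E[\Phi_i]+2C_1n2^i .
\]
The dynamic program considers these messages and profiles, so $DP^*\le\Phi_L+\sum_fg_f(x_f)$. Since $\Phi_0+\sum_fg_f(x_f)=\OPT'$, the bound follows.
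\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:fair}]
We obtain ratio $1+10\epsilon$ for $\epsilon\le1/2$ and then rescale $\epsilon$. If $\epsilon<1/n$, we try all $n^n\le n^{1/\epsilon}$ assignments. So assume $\epsilon\ge1/n$, and put
\[
M=\big\lceil(n^2+2C_1n2^L)/\epsilon\big\rceil=n^{O(1)} .
\]

Let $\OPT$ be the optimum of the input, and suppose first that $\OPT>0$. By trying powers of two, we may assume that we know $\gamma$ with $\OPT\le\gamma\le2\OPT$. Let $\upsilon=\gamma/M$. Replace each edge of length $\ell_e$ by a path of
\[
\min\{\lfloor\ell_e/\upsilon\rfloor+1,\ 10M\}
\]
unit edges, and divide every $g_f$ by $\upsilon$. The new graph is $K_h$-minor-free and has $N=n^{O(1)}$ vertices. Its optimum satisfies $\OPT'\le\OPT/\upsilon+n^2$. A solution of new cost less than $10M$ uses no truncated edge, so its original cost is at most $\upsilon$ times its new cost. As $\OPT/\upsilon\le M$, this also gives $\OPT'\ge\OPT/\upsilon$.

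Take $b=\lceil\log_2(nN)+2C_1L/\epsilon\rceil=O(\epsilon^{-1}\log n)$. Then $(1+C_1/b)^L\le1+\epsilon$. Using $M\le2\OPT/\upsilon$, Lemma~\ref{lem:complete} gives
\[
\E[DP^*]\le(1+\epsilon)(\OPT/\upsilon+\epsilon M)\le(1+5\epsilon)\OPT/\upsilon .
\]
We always have $DP^*\ge\OPT'\ge\OPT/\upsilon$. By Markov's inequality applied to the difference, with probability at least $1/2$,
\[
DP^*\le(1+10\epsilon)\OPT/\upsilon<10M .
\]
In that case the assignment has original cost at most $(1+10\epsilon)\OPT$.

To cover the case $\OPT=0$, we also try a value $\gamma$ smaller than half of every positive edge length and every positive value of the functions $g_f$. Then $\E[DP^*]\le(1+\epsilon)\epsilon M\le M$. With probability at least $1/2$ the original cost is at most $2\gamma$, and hence zero.

We repeat the algorithm $n$ times for each $\gamma$ and return the assignment of least original cost. It is always feasible, and it meets the bound with probability at least $1-2^{-n}$.

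The number of values of $\gamma$ is polynomial in the bit length. The split-tree has $n^{O(1)}$ pieces and is built in polynomial time. By Lemma~\ref{lem:count}, the table has $2^{O(lb)}$ entries, and each is computed in time $2^{O(lb)}$. The total time is $n^{O(l/\epsilon)}$. This proves Theorem~\ref{thm:main}, and Theorem~\ref{thm:fair} is the special case in Definition~\ref{def:profile}.
\end{proof}

\section{Conclusions}

For a fixed number of groups, the fair $k$-median problem has a randomized PTAS with no violation on every class of graphs that excludes a fixed minor. The same holds for arbitrary non-negative facility costs that depend on the group counts. Although a cut has logarithmically many portals, their tree structure lets the dynamic program describe the flow through all of them with $O(\epsilon^{-1}\log n)$ bits per group.

The proof uses the triangle inequality for transport costs, so it does not extend to $k$-means. It does not cover doubling metrics that lack a minor-free representation. We also leave open whether the dependence on $\epsilon$ can be moved out of the exponent of $n$.

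\end{document}
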